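# The value of unlabeled and incomplete subjects in multi-view discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-view studies, many subjects lack a class label or some of the views. Under the factor model of Zhang and Gaynanova, the discriminant vector is one of the canonical vectors, so these subjects carry information about it. We determine how much. For arbitrary factor strengths and any block-missing design in which each observed pair of views has at least a constant multiple of $p$ subjects, where $p$ is the dimension, we find the minimax estimation error up to constants. The within-view covariances are unknown, the number of shared factors is unrestricted, and no eigengap is assumed. The rate is attained in polynomial time. With $n$ labels, $N$ subjects per pair and generic factors, there are three regimes. Two views give the rate $\min\{p/\sqrt{nN},\,p^2/N\}$. Three views with one pair never observed together give $p/N$ times a logarithm. Every other connected design gives $p/N$, the rate of a fully labeled study. About $\log N\log\log N$ labels suffice to attain these three rates without knowing the factor strengths.

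## 1. Introduction

Multi-omics studies rarely record everything on everybody. In the colorectal cancer data analyzed by Zhang and Gaynanova (2018), only 167 of 282 subjects have both views and a subtype label. Those authors propose JACA, a convex combination of discriminant analysis and canonical correlation analysis (CCA) that can use incomplete subjects. It rests on a structural result: under a factor model, the discriminant vectors are canonical vectors, though not necessarily the leading ones.

The incomplete subjects improve classification in their experiments. Their error bound, however, concerns complete data and has the same order as the bound for separate discriminant analysis. It does not say what an incomplete subject is worth, and they leave open how to weight classification against association, or one view against another.

When the views share only a few factors, one can estimate the shared subspace by CCA and run discriminant analysis inside it. When the number of shared factors is comparable to the dimension $p$, this reduces nothing. The class direction then lies among many canonical directions whose correlations are much closer together than the sampling noise.

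In this work, we find the minimax error in all of these cases. Let $\rho_{je}$ be the canonical correlation of factor $j$ for the pair of views $e$, where $j=0$ is the class factor. If each observed pair has $N$ subjects and there are $n\le N$ labels, the error is of order $\min(1,R)$, where

$$R=\sum_{j=1}^{p-1}\frac{1}{n+N\sum_e(\rho_{je}-\rho_{0e})^2}.\tag{1}$$

Our contributions are as follows. First, we prove matching upper and lower bounds for an extension of (1) to unequal sample sizes, including designs in which the view of interest is never observed with a label. Secondly, we show that a third view changes the problem. With $N\asymp p$ and generic factors, two views need order $p$ labels to reach a fixed small error, whereas three jointly observed views need order $\log p$. Finally, we give estimators that do not require knowledge of the correlations.

Section 2 describes the model and the estimator. Section 3 gives the minimax rate, and Section 4 evaluates it for generic factors. Section 5 treats tuning, and Section 6 discusses limitations. All proofs are in the Appendix.

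### 1.1 Relation to prior work

Kakade and Foster (2007) use population CCA to reduce the number of labels, with a gain when the canonical correlations decay. Ding et al. (2022) show in a latent factor model that a small agreement penalty lowers prediction error. Minimax results for CCA concern leading directions separated by an eigengap (Gao et al., 2017; Ma and Li, 2020). Yu et al. (2020) and Risebrow and Berrett (2026) study regression with block-missing covariates, where the target is not assumed to be a canonical vector.

Without labels, our moment structure is that of shared independent component analysis. Richard et al. (2021) establish identifiability in that model and show that multiset CCA is unstable under small eigengaps. Sums of inverse squared gaps are familiar from fixed-dimensional perturbation theory (Cardoso, 1994; Anderson, 1999). The gap-free guarantee of He and Kressner (2022) for joint diagonalization controls off-diagonal residuals and loses a power of the dimension. These results do not give (1) when $N\asymp p$, and they do not involve labels.

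Our estimator combines several commuting matrices into one Dirac operator, a device from joint spectral theory (Taylor, 1970; Loring, 2015). The three regimes parallel the critical role of dimension two for disordered Dirac operators (Fradkin, 1986). We also have to control the bias from inverting a sample matrix (Dereziński et al., 2021), which we do with random complex weights.

### 1.2 Notation

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Coordinates of $\mathbb R^p$, $p\ge2$, are indexed by $0,\dots,p-1$, and $\mathbf e_0$ is the first basis vector. The imaginary unit is $\mathrm i$. The number of views $D\ge2$ is fixed. Positive constants $c,C$ may change between lines, and depend only on $D$ and on the parameters $c_0,\kappa,\delta,K$ introduced below.

## 2. Proposed methodology

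### 2.1 Factor model and canonical coordinates

Let $x_1,\dots,x_D\in\mathbb R^p$ be the views, and let $y$ be a binary label standardized to have mean zero and variance one. Write $\Sigma_{dl}=\mathbb E(x_dx_l^\top)$, $\Sigma_d=\Sigma_{dd}$ and $\Delta_d=\mathbb E(yx_d)$. Fix $c_0\in(0,1/3)$ and an array $a$ of factor strengths $a_{jd}\in[0,1-c_0]$ with $a_{0d}\ge c_0$. For a pair $e=\{d,l\}$, put $\rho_{je}=a_{jd}a_{jl}$.

**Assumption 1.** There are unknown invertible matrices $B_d$ such that the *canonical coordinates* $z_d=B_d^{-1}x_d$ have mean zero and, for $d\ne l$,

$$\operatorname{Cov}(z_d)=I,\qquad \operatorname{Cov}(z_d,z_l)=\operatorname{diag}_j(a_{jd}a_{jl}),\qquad \mathbb E(yz_d)=a_{0d}\mathbf e_0 .$$

**Assumption 2.** The vector $z=(y,z_1^\top,\dots,z_D^\top)^\top$ satisfies $\operatorname{Var}(z^\top Qz)\le\kappa\|Q\|_F^2$ for every matrix $Q$.

Let $\mathcal P(a)$ be the set of distributions satisfying both assumptions.

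Assumption 1 is the moment structure of the two-class model of Zhang and Gaynanova (2018),

$$x_d=\Delta_dy+A_du+\widetilde\Sigma_d^{1/2}\epsilon_d,$$

in which $u$ holds $q$ other shared factors and $\widetilde\Sigma_d^{-1/2}[\Delta_d\ A_d]$ has orthogonal columns. A column of length $\lambda$ gives $a_{jd}=\lambda/\sqrt{1+\lambda^2}$, and $a_{jd}=0$ for $j>q$. Assumption 2 involves only fourth moments. It holds for Gaussian classes, with $\kappa$ depending on $D$ and the class probabilities.

The target is the discriminant vector $\theta=\Sigma_1^{-1}\Delta_1$ of view 1. Since its scale does not affect discrimination, we use the loss

$$\ell(w)=1-\operatorname{Cor}^2(w^\top x_1,\theta^\top x_1),\qquad \ell(0)=1.$$

### 2.2 Block-missing designs

Subjects are independent and identically distributed. A fixed design specifies which views are recorded for each subject and whether the label is recorded. Let $N_e=N_{dl}$ be the number of subjects with both views of $e=\{d,l\}$. Let $n_d$ be the number with view $d$ and a label, and put $N_{dd}=n_d\vee\max_{l\ne d}N_{dl}$. We assume that the graph with edge set $E=\{e:N_e>0\}$ is connected.

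Information that reaches view 1 through other views is limited by bottlenecks. Put $b_1=N_{11}$, and for $d\ne1$ let

$$b_d=\max_{\text{paths from }1\text{ to }d}\ \ \min_{f\in\text{path}}N_f .$$

For an edge $e=\{d,l\}$, let $b_e=N_e\wedge(b_d\vee b_l)$.

**Definition 1.** The effective number of labels is $n=\max_d(n_d\wedge b_d)$. Set

$$m_{je}=b_e\wedge N_e(\rho_{je}-\rho_{0e})^2,\qquad I_j=n+\sum_{e\in E}m_{je},\qquad R=\sum_{j=1}^{p-1}\frac1{I_j}.$$

Here $I_j$ measures the information that separates factor $j$ from the class factor. We call a design *balanced* if $N_e=N$ for all $e\in E$ and $n_d\le N$ for all $d$. In that case $R$ is given by (1).

### 2.3 Estimation via an augmented linear system

If the canonical coordinates were known, we could estimate $\Delta_1$ from the labels and shrink coordinate $j$ by the factor $n/I_j$. We construct a square linear system that performs this shrinkage without estimating the coordinates.

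Let $\eta=\sqrt n\vee\eta_0$, where $\eta_0$ is a large constant. The tuning parameter $t\in[0,1]^E$ is a guess for $t^*=(\rho_{0e}^2)_{e\in E}$.

**Step 1: the right-hand side.** If $n\ge\eta_0^2$, let $d_*$ attain the maximum defining $n$, and let $h$ be the average of $yx_{d_*}$ over a fold of labeled subjects. Otherwise let $d_*=1$ and $h=(\eta\sqrt m)^{-1}\sum_{i=1}^m g_ix_{i1}$. Here the sum runs over a fold of $m$ subjects with view 1, and the $g_i$ are independent standard normal variables.

**Step 2: the population system.** Each unknown is a vector in $\mathbb C^p$ attached to a view. Fix a maximum spanning tree for the weights $N_e$, rooted at view 1. Its path from 1 to $d$ attains the maximum defining $b_d$.

A *link of strength $\beta$* from an unknown $f$ in view $l$ to a new unknown $f'$ in view $d$ is the equation $\beta\Sigma_df'=\beta\Sigma_{dl}f$. To *carry* an unknown between two views means to add such links along the tree path. No link is added if the views coincide.

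For $e=\{d,l\}$, take $d$ to be an endpoint with $b_d\ge b_l$, and take it to be the parent if $e$ is a tree edge. Put $\beta=\sqrt{b_e}$ and $\nu=\sqrt{N_e}$. A *module* for $(e,\pm)$ receives an unknown in view 1 and carries it to view $d$ with strength $\beta$, giving $f$. It then introduces $g,f'$ in view $d$ and $g'$ in view $l$ through

$$\begin{aligned}(\beta\mp\mathrm i\nu t_e)\Sigma_dg\pm\mathrm i\nu\Sigma_{dl}g'&=\beta\Sigma_df,\\ \nu\Sigma_lg'&=\nu\Sigma_{ld}g,\\ \beta\Sigma_df'&=\beta\Sigma_df-\beta\Sigma_dg.\end{aligned}\tag{2}$$

Its output is $f'$ carried back to view 1 with strength $\beta$.

The *source module* introduces an unknown $f$ by $\sqrt{b_{d_*}}\,\Sigma_{d_*}f=\eta h$ and carries it to view 1 with strength $\sqrt{b_{d_*}}$. Call the result $o_*$.

The main unknowns are $w_S$, $S\subseteq E$, all in view 1. Order the edges, and let $\epsilon(S,e)=(-1)^{\#\{f\in S:f<e\}}$. Let $o_{S,e}$ be the output of a separate module with input $w_{S\triangle\{e\}}$, using the sign $+$ if $e\in S$ and $-$ otherwise. The main equations are

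$$\eta\Sigma_1w_S+\mathrm i\sum_{e\in E}\epsilon(S,e)\sqrt{b_e}\,\Sigma_1o_{S,e}=\mathbb 1\{S=\emptyset\}\sqrt{b_{d_*}}\,\Sigma_1o_* .\tag{3}$$

Together these equations form a square system of size $O(p)$, with matrix $A$ and right-hand side $r$. The only nonzero block of $r$ is $\eta h$. Every nonzero block of $A$ has the form $k\Sigma_{dl}$, with $|k|\le2\sqrt{N_{dl}}$ provided that $\eta_0^2\le N_{11}$.

**Step 3: the sample system.** Give each block its own fold $F$ of subjects with views $d$ and $l$, and replace the block by

$$\frac{k}{|F|}\sum_{i\in F}\omega_i\,x_{id}x_{il}^\top .$$

The weights $\omega_i=2e^{\mathrm i\phi_i}$ are independent, and $\phi_i$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Thus

$$|\omega|=2,\qquad\mathbb E\,\omega=1,\qquad\mathbb E\,\omega^k=0\quad(k\ge2).\tag{4}$$

Call the resulting matrix $\widehat A$. The estimator $\widehat w(t)$ is the real part of the $w_\emptyset$ block of $\widehat A^{-1}r$, or zero if $\widehat A$ is singular.

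All folds are disjoint. Let $M$ be a constant at least as large as their number. A fold for $\Sigma_{dl}$ has size $\lfloor N_{dl}/M\rfloor$. The fold in Step 1 has size $\lfloor n/M\rfloor$ in the first case and $\lfloor N_{11}/M\rfloor$ in the second. Filling the folds in increasing order of size shows that this is possible.

## 3. Minimax estimation error

We first give a lower bound. It applies even to estimators that know $a$.

**Theorem 1.** *There are $\kappa_0,c>0$, depending only on $D$ and $c_0$, such that for $\kappa\ge\kappa_0$, every $a$ and every design,*

$$\inf_{\widehat w}\sup_{P\in\mathcal P(a)}P\{\ell(\widehat w)\ge c\,(1\wedge R)\}\ge\tfrac13 .$$

*The supremum may be restricted to equally likely classes with equal class-conditional covariance matrices.*

For the upper bound, let $\operatorname{dist}(t,t')^2=\sum_eN_e(t_e-t_e')^2$.

**Theorem 2.** *Fix $\delta\in(0,1)$ and $K\ge0$. There are constants $\eta_0$ and $C$ with the following property. If $N_e\ge\eta_0^2\,p$ for all $e\in E$ and $\operatorname{dist}(t,t^*)\le K\eta$, then for every $a$ and $P\in\mathcal P(a)$,*

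$$P\{\ell(\widehat w(t))\le C\,(1\wedge R)\}\ge1-\delta .$$

Taking $t=t^*$ shows that the minimax rate over $\mathcal P(a)$ is $1\wedge R$, separately for each array $a$ and with no logarithmic loss. Section 5 shows how to choose $t$ from the data.

**Remark 1.** The system identifies a rate-optimal weighting. The labels enter with squared weight $n$. The pair $e$ enters with squared weight $N_e$, and its contribution is capped at the bottleneck $b_e$.

**Remark 2.** If every subject is complete and labeled, then $I_j\asymp n$ and $R\asymp p/n$. Joint analysis then cannot improve on the rate of separate discriminant analysis. In a balanced design with $q$ other shared factors, $R\le q/n+Cp/N$.

## 4. Missing data case: the role of the number of views

We now evaluate the rate when all directions are shared and their strengths are generic.

**Corollary 1.** *Consider a balanced design. Let $(a_{0d})_d\in[c_0,1-2c_0]^D$. Let the other rows of $a$ be independent draws from a density on $[0,1-c_0]^D$ that is bounded above and away from zero. With probability at least $1-\delta$ over $a$,*

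$$R\asymp\begin{cases}\dfrac{p}{\sqrt{nN}}\wedge\dfrac{p^2}{N},&D=2,\\[2mm] \dfrac pN\log\Big(1+p\wedge\dfrac Nn\Big),&D=3\text{ and }|E|=2,\\[2mm] \dfrac pN,&D=3\text{ and }|E|=3,\ \text{ or }D\ge4.\end{cases}$$

*The constants also depend on the density bounds.*

With two views and $N\le np^2$, the effective sample size is the geometric mean of $n$ and $N$. With three jointly observed views, an unlabeled subject is worth as much as a labeled one, up to a constant.

The last conclusion does not come from an eigengap. When $D=3$ and $N\asymp p$, the correlations of the nearest factor differ from those of the class factor by order $p^{-1/3}$, while the sample covariance errors have operator norm of constant order.

## 5. Selection of tuning parameters

We compute $\widehat w(t)$ on a grid and compare the candidates on held-out labels. In a balanced design, we then use the selected score as a surrogate label to locate $t^*$ on successively finer grids. The two procedures are specified in the proof. Let $\bar N=\max_dN_{dd}$.

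**Theorem 3.** *Fix $\delta\in(0,1)$, and suppose that $N_e\ge Cp$ for all $e\in E$. There are polynomial-time estimators, not depending on $a$, for which the following hold with probability at least $1-\delta$, for every $a$ and $P\in\mathcal P(a)$.*

1. *For any such design, $\ell(\widehat w)\le C\{R+(\log\bar N)/n_1\}$.*
2. *If the design is balanced and $n_1\ge C\log N\log\log N$, then $\ell(\widehat w)\le C(1\wedge R)$.*

**Remark 3.** Order $\log p$ labels are necessary when $a$ is unknown. Take all strengths in $[c_0,1-c_0]$. Let coordinate $j$ of $x_d$ be $a_{jd}y_j+(1-a_{jd}^2)^{1/2}g_{jd}$, with independent random signs $y_j$ and standard normal $g_{jd}$. Let the label be $y_J$ for a uniform index $J$. The views are independent of $J$, each label carries at most one bit, and loss below $1/2$ identifies $J$. Fano's inequality gives the claim.

## 6. Discussion

We have quantified what the connection between CCA and discriminant analysis gives in finite samples. The answer depends on the whole set of canonical correlations and on which pairs of views are measured together.

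Several questions remain. First, the upper bounds require $N_e\ge Cp$, and the constants depend on $D$. Sparse discriminant vectors with $p\gg N$ are not covered. Secondly, the results use the orthogonality of the loadings. Third, the lower bound concerns the moment model, and its least favorable classes are not Gaussian. Exactly Gaussian classes also reveal the discriminant vector through higher moments, although exploiting this efficiently in a single view is conjectured to require order $p^2$ subjects (Davis et al., 2021). Finally, Theorem 3 uses labels on the target view, and removes the additive term only for balanced designs.

## Appendix A. Proofs of the main results

Lemmas 1 and 2 are stated and proved in Appendix B.

### Proof of Theorem 1

*Step 1: the parameters.* Relabel the factors so that $I_1\ge\dots\ge I_{p-1}$, and let $c_1$ be a small constant. If $R<\infty$, put $\varepsilon_j^2=c_1/\{I_j(R\vee1)\}$. Otherwise put $\varepsilon_{p-1}^2=c_1$ and all other $\varepsilon_j=0$. In both cases,

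$$\sum_j\varepsilon_j^2=c_1(1\wedge R),\qquad I_j\varepsilon_j^2\le c_1 .$$

Let $S_j=\{1\}\cup\{d:b_d>I_j\}$. These sets increase with $j$ and have three properties.

- (a) If $d\in S_j$, then $n_d\le I_j$. This follows from $n_d\wedge b_d\le I_j$ and $n_1\le b_1$.
- (b) If $e=\{d,l\}$ with $d\in S_j$ and $l\notin S_j$, then $N_e\le I_j$. Indeed $I_j\ge b_l\ge N_e\wedge b_d$, and either $b_d>I_j$, or $d=1$ and $b_1\ge N_e$.
- (c) If $e\subseteq S_j$ and $N_e>I_j$, then $N_e(\rho_{ke}-\rho_{0e})^2\le I_j$ for all $k\ge j$. Indeed $m_{ke}\le I_k\le I_j<b_e$.

For $s\in\{\pm1\}^{p-1}$, let $G_j$ be the rotation by the angle $s_j\varepsilon_j$ in the $(0,j)$ plane. Let $U_d^s$ be the product of the $G_j$ with $d\in S_j$, with $j$ increasing from left to right, and let $U^s=\operatorname{diag}(U_1^s,\dots,U_D^s)$. Write $\Sigma^0$ and $\Delta^0$ for the stacked moments in Assumption 1 with all $B_d=I$. Define

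$$\Sigma^s=U^s\Sigma^0U^{s\top},\qquad\Delta^s=U^s\Delta^0 .$$

The $(0,0)$ entry of $U_d^s$ is a product of cosines, and its $(j,j)$ entry is $\cos\varepsilon_j$ or 1. Hence $\|U_d^s-I\|_F^2=2(p-\operatorname{tr}U_d^s)\le2c_1$, which gives

$$\|\Sigma^s-\Sigma^0\|_F+\|\Delta^s-\Delta^0\|\le C\sqrt{c_1}.\tag{5}$$

*Step 2: neighboring parameters.* Let $s$ and $s'$ differ only at $j$. We claim that

$$\sum_eN_e\|\Sigma_e^s-\Sigma_e^{s'}\|_F^2+\sum_dn_d\|\Delta_d^s-\Delta_d^{s'}\|^2\le CI_j\varepsilon_j^2\le Cc_1 .\tag{6}$$

We have $\|U_d^s-U_d^{s'}\|_F\le3\varepsilon_j\mathbb 1\{d\in S_j\}$. By (a) and (b), this handles every term except those of the edges in (c).

For such an edge $e=\{d,l\}$, write $U_d^s=O_dG_jV$ and $U_l^s=O_lG_jV$. The factor $V=\prod_{k>j}G_k$ is common to the two views because $S_k\supseteq S_j$. Decompose $\Sigma_e^0=Q+Q'$, where

$$Q'=\operatorname{diag}_k\big[(\rho_{ke}-\rho_{0e})\mathbb 1\{k\ge j\}\big].$$

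The diagonal matrix $Q$ is constant on the coordinates $\{0,j,\dots,p-1\}$. It therefore commutes with $G_jV$, and its contribution does not depend on $s_j$. By (c),

$$\|\Sigma_e^s-\Sigma_e^{s'}\|_F\le6\varepsilon_j\|Q'\|\le6\varepsilon_j\sqrt{I_j/N_e},$$

which proves (6).

*Step 3: the distributions.* We have $\Sigma^0-\Delta^0\Delta^{0\top}\succeq c_0I$, $\|\Sigma^0\|\le D$ and $\|\Delta^0\|^2\le D$. Fix $\alpha\in(0,1)$ with $\{(1-\alpha)^{-2}-1\}D\le c_0$. Define the law $P_s$ of $(y,x)$ as the following mixture.

With probability $1-\alpha$, the label is uniform on $\{\pm1\}$ and

$$x\mid y\sim N\Big(\frac{y\Delta^0}{1-\alpha},\ \Sigma^0-\frac{\Delta^0\Delta^{0\top}}{(1-\alpha)^2}\Big).$$

With probability $\alpha$, we draw $x\sim N(0,\Gamma)$ and then $y\in\{\pm1\}$ with conditional mean $\psi(x)$, where

$$\Gamma=\Sigma^0+\frac{\Sigma^s-\Sigma^0}{\alpha},\qquad v=\frac4\alpha\Gamma^{-1}(\Delta^s-\Delta^0),\qquad \psi(x)=\tfrac14e^{v^\top\Gamma v/2}\sin(v^\top x).$$

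By (5), for small $c_1$ the eigenvalues of $\Gamma$ lie in $[c_0/2,D+1]$, and we have $\|\Gamma-\Sigma^0\|_F\le1$ and $|\psi|\le1/2$.

Gaussian integration by parts gives $\mathbb E\{x\psi(x)\}=\Gamma v/4$ in the second component. Thus $P_s$ has moments $\Sigma^s$ and $\Delta^s$. It is invariant under $(y,x)\mapsto(-y,-x)$, so the means vanish and the classes are equally likely with equal covariances. Assumption 1 holds with $B_d=U_d^s$.

For Assumption 2, note that $y^2=1$ and $\operatorname{Var}(y\,w^\top x)\le D\|w\|^2$. Within each component, the Gaussian variance formula gives $\operatorname{Var}(x^\top Qx)\le C\|Q\|_F^2$. The two component means of $x^\top Qx$ differ by $|\operatorname{tr}Q(\Gamma-\Sigma^0)|\le\|Q\|_F$. Since $U^s$ is orthogonal, Assumption 2 holds with a constant $\kappa_0$.

*Step 4: the divergence.* Consider a subject whose set of observed views is $O$. In the second component, conditioning on $x_O$ gives

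$$\mathbb E(y\mid x_O)=\tfrac14e^{\tilde v^\top\Gamma_O\tilde v/2}\sin(\tilde v^\top x_O),\qquad \tilde v=\frac4\alpha\Gamma_O^{-1}(\Delta^s-\Delta^0)_O .$$

On our parameter set, $\tilde v$ and the amplitude are Lipschitz functions of $(\Gamma_O,\Delta^s_O)$. The Kullback–Leibler divergence between two signs with means in $[-1/2,1/2]$ is at most a constant times the squared difference of the means. The divergence between the Gaussian marginals is at most a constant times the squared Frobenius distance of their covariances, whose diagonal blocks all equal $I$.

The first component does not depend on $s$. By convexity, the subject therefore contributes at most

$$C\sum_{e\subseteq O}\|\Sigma^s_e-\Sigma_e^{s'}\|_F^2+C\,\mathbb 1\{\text{labeled}\}\sum_{d\in O}\|\Delta_d^s-\Delta_d^{s'}\|^2$$

to the divergence. Sum over subjects, and use (6) and Pinsker's inequality. For small $c_1$, the laws of the data under neighboring $s,s'$ are within total variation $1/10$.

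*Step 5: Assouad's argument.* The target direction is $\theta^s=U_1^s\mathbf e_0$. It satisfies $\theta_0^s\ge0.9$ and $\theta^s_j=s_j\vartheta_j$, where

$$\vartheta_j=\sin\varepsilon_j\prod_{k>j}\cos\varepsilon_k\ge\varepsilon_j/2 .$$

We may take $\widehat w$ to be a unit vector with $\widehat w_0\ge0$. Then $\langle\widehat w,\theta^s\rangle\ge-1/2$, so

$$\ell(\widehat w)\ge\tfrac14\|\widehat w-\theta^s\|^2\ge\tfrac14\sum_j\vartheta_j^2\,\mathbb 1\{\operatorname{sign}\widehat w_j\ne s_j\}.$$

For uniform $s$, each sign is wrong with probability at least $0.45$. The $\vartheta_j^2$-weighted fraction of wrong signs lies in $[0,1]$ and has mean at least $0.45$. It therefore exceeds $0.1$ with probability at least $1/3$. Since $\sum_j\vartheta_j^2\ge c_1(1\wedge R)/4$, the theorem follows. ∎

### Proof of Theorem 2

Passing to canonical coordinates replaces $(\widehat A,r)$ by $(B^{-1}\widehat AB^{-\top},B^{-1}r)$, where $B$ is block diagonal with blocks $B_d$. The score $\widehat w^\top x_1$ is unchanged, so we assume $B_d=I$.

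Until the last line, the constants $c,C$ do not depend on $\eta_0$. We may assume $R\le\eta_0^{-2}$, since otherwise $\ell\le1\le\eta_0^2(1\wedge R)$.

Let $U_0$ select coordinate 0 of $w_\emptyset$, and let $U_\perp$ select its other coordinates. By Lemma 2,

$$\|A^{-1}\|_F^2\le C/\eta_0^2,\qquad\|U_0A^{-1}\|_F^2\le C/\eta^2,\qquad\|U_\perp A^{-1}\|_F^2\le CR .\tag{7}$$

The matrix $\widehat A$ has the form required in Lemma 1. For a subject in the fold $F$ of a block $k\Sigma_{dl}$, take $s_i=k/|F|$. Let $\xi_i$ and $\zeta_i$ be its two views, placed in the corresponding row and column blocks. The conditions on $s_i$ follow from $|k|^2\le4N_{dl}$, $|F|\ge N_{dl}/(2M)$ and $N_{dl}\ge p$.

Next consider $h$. If $n\ge\eta_0^2$, put $\mu=1$. Then $\mathbb Eh=a_{0d_*}\mathbf e_0$, $\operatorname{Var}(h_j)\le C/\eta^2$ and $\eta^2\le b_{d_*}$.

Otherwise put $\mu=1/\eta_0$. Then $\mathbb Eh_j^2=1/\eta^2$ for all $j$. Given the views, $\eta h_0$ is a centered normal variable. By Chebyshev's inequality, its variance is at least $1/2$ with probability at least $1-C/\eta_0^2$.

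In both cases, for large $\eta_0$, we have $|h_0|\ge c\mu$ with probability at least $1-\delta/4$. Let $w$ be the $w_\emptyset$ block of $A^{-1}r$. Lemma 2 gives

$$|w_0|\ge c|h_0|,\qquad\mathbb E\sum_{j\ge1}w_j^2\le C\sum_{j\ge1}\frac{\eta^2}{J_j^2}\le CR,\qquad \mathbb E\|A^{-1}r\|^2\le C\Big(\mu^2+R+\frac p{b_{d_*}}\Big)\le C\mu^2 .$$

Apply Markov's inequality to the last two bounds. Then condition on $h$, which is independent of $\widehat A$, and apply Lemma 1 with $V=r$ and $U\in\{U_0,U_\perp\}$. This is allowed by (7) when $\eta_0$ is large. With probability at least $1-\delta$,

$$|\widehat w_0|\ge c\mu-C\mu/\eta\ge c\mu/2,\qquad\sum_{j\ge1}\widehat w_j^2\le CR .$$

Hence $\ell(\widehat w)\le CR/\mu^2\le C\eta_0^2R$. ∎

### Proof of Corollary 1

Let $T_j=\max_e|\rho_{je}-\rho_{0e}|$. Let $k$ be the rank of the map $(\varphi_d)_d\mapsto(\varphi_d+\varphi_l)_{\{d,l\}\in E}$. A kernel vector alternates in sign along edges, so $k=D-1$ for a bipartite graph and $k=D$ otherwise. The three cases of the corollary are $k=1$, $k=2$ and $k\ge3$.

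If $T_j\le c_0^2/2$, then all $a_{jd}\ge c_0^2/2$. In that region, $T_j$ is comparable to the norm of the image of $(\log a_{jd}-\log a_{0d})_d$ under this map. Since the class row is an interior point of the cube, $P(T_j\le u)\asymp u^k$ for $0<u\le1$.

With probability at least $1-\delta$, the order statistics of $p-1$ independent uniform variables satisfy $cj/p\le U_{(j)}\le Cj/p$ for all $j$ (Shorack and Wellner, 1986, Chapter 10). Applying this to the probability integral transforms of the $T_j$, and writing $j_*=p(n/N)^{k/2}\le p$, we obtain

$$R\asymp\frac{p^{2/k}}N\sum_{j=1}^{p-1}\frac1{j_*^{2/k}+j^{2/k}} .$$

The sum has order $1/(1\vee j_*)$ for $k=1$, order $\log\{1+p/(1\vee j_*)\}$ for $k=2$, and order $p^{1-2/k}$ for $k\ge3$. ∎

### Proof of Theorem 3

We enlarge $M$ so that each stage has fresh folds, and we split $\delta$ among the finitely many stages. We use the following property of the median-of-means estimator (Lugosi and Mendelson, 2019, Theorem 2). From $m\ge C\log(1/\alpha)$ independent copies of a variable with variance $v$, it estimates the mean to within $C\sqrt{v\log(1/\alpha)/m}$ with probability at least $1-\alpha$.

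*Part 1.* We may assume $n_1\ge C\log\bar N$, since otherwise the bound is trivial. Write $\|w\|_\Sigma^2=w^\top\Sigma_1w$. Compute $\widehat w(t)$ on a grid with mesh $N_e^{-1/2}$ in coordinate $e$. By Theorem 2, the candidate at the grid point nearest to $t^*$ has loss at most $CR$.

Rescale each nonzero candidate using a median-of-means estimate of its variance. By Assumption 2 and a union bound, all rescaled candidates satisfy $\|w\|_\Sigma^2\in[2/3,2]$. Let $\mathcal W$ consist of their multiples by elements of $n_1^{-1/2}\mathbb Z\cap[-2,2]$. Then $|\mathcal W|\le\bar N^C$. With $r(w)=\|w-\theta\|_\Sigma$, some $w^\circ\in\mathcal W$ satisfies $r(w^\circ)^2\le C(R+1/n_1)$.

For $w,w'\in\mathcal W$, the variable $(y-w^\top x_1)^2-(y-w'^\top x_1)^2$ has mean $r(w)^2-r(w')^2$ and variance at most $C\|w-w'\|_\Sigma^2$. Its median-of-means estimates $T(w,w')$ on fresh labeled subjects therefore satisfy, simultaneously,

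$$|T(w,w')-r(w)^2+r(w')^2|\le\xi\{r(w)+r(w')\},\qquad\xi^2=C(\log\bar N)/n_1 .$$

Let $\widehat w$ minimize $\max_{w'}T(w,w')$ over $\mathcal W$. Then

$$r(\widehat w)^2-r(w^\circ)^2-\xi\{r(\widehat w)+r(w^\circ)\}\le\max_{w'}T(w^\circ,w')\le r(w^\circ)^2+\xi r(w^\circ)+\xi^2/4 .$$

Thus $r(\widehat w)^2\le C\{r(w^\circ)^2+\xi^2\}$. Finally, $\ell(\widehat w)\le r(\widehat w)^2/c_0^2$.

*Part 2.* Let $L=\lceil C_1\log\log N\rceil$ with $C_1$ large. Let $\widetilde w$ be the estimator from Part 1. The assumption on $n_1$ gives $\ell(\widetilde w)\le CR+1/L$. Also $p/N\le CR$, because $I_j\le(1+|E|)N$.

Suppose first that $RL\le c_2$ for a small constant $c_2$. Then $\ell(\widetilde w)\le2/L\le\varepsilon$, where $\varepsilon=1/(8+8|E|)$. The selection below is invariant to the scale of $\widetilde w$, so we take its canonical coordinates to be a unit vector $v$.

Consider the levels $\lambda\in\{\eta,2\eta,4\eta,\dots\}$ with $\lambda\le\sqrt N$. Let $J_j(t,\lambda)$ be as in Lemma 2, with $\lambda$ in place of $\eta$, and define

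$$\Phi_\lambda(t)=\sum_jv_j^2\,\lambda^2/J_j(t,\lambda).$$

Then $|\Phi_\lambda(t)-\lambda^2/J_0(t,\lambda)|\le\varepsilon$. Since the design is balanced, (10) gives

$$\lambda^2+c\operatorname{dist}(t,t^*)^2\le J_0(t,\lambda)\le\lambda^2+\operatorname{dist}(t,t^*)^2 .$$

We can therefore fix a constant $K\ge2\sqrt{|E|}$ such that $J_0\le(2+2|E|)\lambda^2$ implies $\operatorname{dist}(t,t^*)\le K\lambda$. The constants $C_1$ and $c_2$ are chosen after $K$.

To estimate $\Phi_\lambda(t)$, use folds of size $\asymp N/L$. Let $h$ and $h'$ be independent averages of $x_1(x_1^\top\widetilde w)$. Solve the sample system with this $h$, with $d_*=1$, and with $\lambda$ in place of $\eta$. Return $h'^\top\widehat w(t)$.

Suppose that $\operatorname{dist}(t,t^*)\le5K\lambda$. After dividing the system by $\sqrt L$, the conditions on $s_i$ in Lemma 1 hold. The squared Frobenius norm of the population inverse is at most $CL(1/n+R)$, which is small. Lemmas 1 and 2 show that, with probability at least $7/8$, the returned value differs from $\sum_jh_jh'_j\lambda^2/J_j$ by at most $C\sqrt{L/n}\,\|h\|\|h'\|$. Moreover, $\mathbb E\|h-v\|^2\le CpL/N\le Cc_2$, and likewise for $h'$. So the returned value is within $\varepsilon$ of $\Phi_\lambda(t)$ with probability at least $3/4$.

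Let $\widehat\Phi_\lambda(t)$ be the median of $L$ independent repetitions, with the same folds serving all $(\lambda,t)$. At level $\lambda$, use a grid of mesh $\lambda/\sqrt N$. Over all levels, at most $C\log N$ grid points satisfy $\operatorname{dist}(t,t^*)\le5K\lambda$, and this set is deterministic. By Hoeffding's inequality, $|\widehat\Phi_\lambda-\Phi_\lambda|\le\varepsilon$ on the whole set, except with probability at most $Ce^{-L/8}\log N$.

We now construct $\widehat t_\lambda$ with $\operatorname{dist}(\widehat t_\lambda,t^*)\le K\lambda$. At the top level, any point will do. Given $\widehat t_{2\lambda}$, maximize $\widehat\Phi_\lambda$ over the grid points within $3K\lambda$ of it. These points lie within $5K\lambda$ of $t^*$, and they include the grid point nearest to $t^*$. The maximizer therefore satisfies

$$\frac{\lambda^2}{J_0}\ge\frac1{1+|E|}-4\varepsilon=\frac1{2+2|E|},$$

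which completes the induction. By Theorem 2, $\bar w=\widehat w(\widehat t_\eta)$, computed on fresh folds, has loss at most $CR\le2/L$.

It remains to remove the condition $RL\le c_2$. On a fresh fold of size $\asymp N$, estimate $1-\operatorname{Cor}^2(\bar w^\top x_1,\widetilde w^\top x_1)$ by its sample version. By Chebyshev's inequality, the error is at most $CN^{-1/2}\le1/L$ with the required probability. Output $\bar w$ if it is nonzero and the estimate is at most $9/L$. Otherwise output $\widetilde w$.

The sine of the angle between lines satisfies the triangle inequality. If $RL\le c_2$, the estimated quantity is at most $8/L$, so the output is $\bar w$. If $RL>c_2$, either output has loss at most $2\ell(\widetilde w)+20/L\le CR$. ∎

## Appendix B. Supporting lemmas

The first lemma shows that the weights (4) make the first-order perturbation bound for an inverse valid whenever the population inverse has small Frobenius norm.

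**Lemma 1.** *Let $A\in\mathbb C^{m\times m}$ be invertible, and let*

$$\widehat A=A+\sum_{i=1}^Ts_i(\omega_i\xi_i\zeta_i^\top-M_i),\qquad M_i=\mathbb E\,\xi_i\zeta_i^\top .$$

*Here the $(\xi_i,\zeta_i)$ are independent pairs of real vectors, independent of the weights, with $\mathbb E\xi_i\xi_i^\top\preceq I$ and $\mathbb E\zeta_i\zeta_i^\top\preceq I$. Suppose that $\xi_i^\top Q\xi_i$, $\zeta_i^\top Q\zeta_i$ and $\zeta_i^\top Q\xi_i$ have variance at most $\kappa\|Q\|_F^2$ for all $Q$. Suppose also that the constants $s_i\in\mathbb C$ satisfy $\sum_i|s_i|^2\le\Lambda$ and $m|s_i|^2\le\Lambda$.*

*There are $c,C$, depending only on $\kappa,\Lambda,\delta$, with the following property. If $\|A^{-1}\|_F\le c$, then for any fixed matrices $U,V$, with probability at least $1-\delta$, the matrix $\widehat A$ is invertible and*

$$\|U(\widehat A^{-1}-A^{-1})V\|_F\le C\,\|UA^{-1}\|_F\,\|A^{-1}V\|_F .$$

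*Proof.* The variance bounds extend to complex $Q$ by separating real and imaginary parts. They imply $\mathbb E\|Q\xi_i\|^4\le(1+\kappa)\|Q\|_F^4$, and likewise for $\zeta_i$. Also $\|M_i\|\le1$.

Fix $\gamma\le1\wedge(16\sqrt\Lambda)^{-1}$. We add the summands one at a time, starting from $H_0=A^{-1}$. At step $i$, write $H=H_{i-1}$ and drop the index $i$. If $\|H\|_F>\gamma$, put $H_i=H$. Otherwise put

$$H'=H(I-sMH)^{-1}=(I-sHM)^{-1}H,\qquad q=s\zeta^\top H'\xi,\qquad\chi=\mathbb 1\{|q|\le1/4\},$$

$$H_i=H'-\chi\,\frac{s\omega}{1+\omega q}\,H'\xi\zeta^\top H' .$$

If all the norms stay at most $\gamma$ and every $\chi$ equals 1, the Sherman–Morrison formula gives $H_T=\widehat A^{-1}$.

Consider a step with $\|H\|_F\le\gamma$, and take expectations conditionally on the past. We have $\|UH'\|_F\le2\|UH\|_F$ and $\|H'V\|_F\le2\|HV\|_F$. Since $|\mathbb Eq|=|s\operatorname{tr}(H'M)|\le2|s|\gamma\sqrt m\le1/8$, Chebyshev's inequality gives

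$$P(\chi=0)\le C|s|^2\gamma^2.\tag{8}$$

For $|q|\le1/4$, a geometric series and (4) give $\mathbb E_\omega\{\omega/(1+\omega q)\}=1$. Using $H'-H=sH'MH$, we find that the increment $Y=H_i-H$ satisfies

$$\mathbb EY=-s^2H'MH'MH+sH'\,\mathbb E\{(1-\chi)\xi\zeta^\top\}\,H' .$$

The Cauchy–Schwarz inequality, (8) and the fourth-moment bounds now give

$$\begin{aligned}\|U(\mathbb EY)V\|_F&\le C|s|^2\gamma\,\|UH\|_F\|HV\|_F,\\ \mathbb E\|UYV\|_F^2&\le C|s|^2\,\|UH\|_F^2\|HV\|_F^2 .\end{aligned}\tag{9}$$

These bounds hold trivially at the other steps, where $Y=0$.

Taking $V=I$ in (9) yields $\mathbb E\|UH_i\|_F^2\le(1+C|s_i|^2\gamma^2)\|UH_{i-1}\|_F^2$. By the maximal inequality for nonnegative supermartingales,

$$P\Big\{\max_i\|UH_i\|_F>\lambda\|UH_0\|_F\Big\}\le e^{C\Lambda}/\lambda^2 .$$

The same bound holds for $\|H_iV\|_F$ and for $\|H_i\|_F$. Choose $\lambda$ so that each of these three probabilities is at most $\delta/5$. Choose $\gamma$ so that the sum of (8) over all steps is at most $\delta/5$, and put $c=\gamma/\lambda$.

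Let $\tau$ be the first time at which $\|UH_i\|_F$ or $\|H_iV\|_F$ exceeds $\lambda$ times its initial value. Split the stopped process into a martingale and a drift, and apply (9) to each. This gives

$$\mathbb E\|U(H_{\tau\wedge T}-H_0)V\|_F^2\le C\lambda^4(\Lambda+\Lambda^2)\|UH_0\|_F^2\|H_0V\|_F^2 .$$

Outside the four exceptional events, $H_{\tau\wedge T}=\widehat A^{-1}$. Markov's inequality completes the proof. ∎

The second lemma describes the population system. In canonical coordinates all blocks of $A$ are diagonal, so $A=\bigoplus_jA_j$ with each $A_j$ of bounded size. Let $r_j$ be the corresponding part of $r$, and let $\tau_{jd}$ be the product of the $\rho_{jf}$ along the tree path from 1 to $d$. For an edge $e$ with the endpoint $d$ chosen in Section 2.3, define

$$u_{je}=\sqrt{N_e/b_e}\,(\rho_{je}^2-t_e),\qquad\sigma_{je}=\sqrt{b_e}\,\tau_{jd}^2\,\frac{\mathrm iu_{je}}{1+\mathrm iu_{je}},\qquad J_j=\eta^2+\sum_e|\sigma_{je}|^2 .$$

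Since $u^2/(1+u^2)$ lies between $(1\wedge u^2)/2$ and $1\wedge u^2$,

$$\tfrac12\tau_{jd}^4\big\{b_e\wedge N_e(\rho_{je}^2-t_e)^2\big\}\le|\sigma_{je}|^2\le N_e(\rho_{je}^2-t_e)^2.\tag{10}$$

**Lemma 2.** *For any $\eta>0$, each $A_j$ is invertible, and the following hold.*

1. *Coordinate $j$ of the $w_\emptyset$ block of $A^{-1}r$ equals $\tau_{jd_*}h_j\eta^2/J_j$.*
2. *The $w_\emptyset$ row of $A_j^{-1}$ has squared norm at most $C/J_j$. Moreover,*
$$\|A_j^{-1}\|_F^2\le C\Big(\frac1{J_j}+\frac1{\min_{e\in E}N_e}\Big),\qquad\|A_j^{-1}r_j\|^2\le C\eta^2h_j^2\Big(\frac1{J_j}+\frac1{b_{d_*}}\Big).$$
3. *If $\eta^2\ge n$ and $\operatorname{dist}(t,t^*)\le K\eta$, then $J_0\le(1+K^2)\eta^2$, and $J_j\ge cI_j$ for $j\ge1$.*

*Proof.* Fix $j$. A link across an edge multiplies its input by the correlation of factor $j$ on that edge. In (2), we obtain $g'=\rho_{je}g$ and $g=f/(1\pm\mathrm iu_{je})$. So $\sqrt{b_e}$ times the output of a module equals its input times $\sigma_{je}$ for the sign $+$, and times $\bar\sigma_{je}$ for the sign $-$.

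Eliminating the modules turns (3) into $(\eta I+\mathrm i\mathcal D)w=\eta\tau_{jd_*}h_j\mathbf e_\emptyset$. The nonzero entries of $\mathcal D$ are

$$\mathcal D_{S,S\triangle\{e\}}=\begin{cases}\epsilon(S,e)\,\sigma_{je},&e\in S,\\ \epsilon(S,e)\,\bar\sigma_{je},&e\notin S.\end{cases}$$

This matrix is Hermitian, because $\epsilon(S\triangle\{e\},e)=\epsilon(S,e)$. For $e<f$, we have $\epsilon(S\triangle\{e\},f)=-\epsilon(S,f)$ and $\epsilon(S\triangle\{f\},e)=\epsilon(S,e)$. The two contributions to each off-diagonal entry of $\mathcal D^2$ therefore cancel, and $\mathcal D^2=\sum_e|\sigma_{je}|^2I$. Hence

$$(\eta I+\mathrm i\mathcal D)^{-1}=(\eta I-\mathrm i\mathcal D)/J_j,$$

which has norm $J_j^{-1/2}$ and diagonal entries $\eta/J_j$. This gives part 1.

For invertibility and part 2, list the main unknowns first:

$$A_j=\begin{pmatrix}\eta I&O\\P&Z\end{pmatrix},$$

where $Z$ is block diagonal over the modules. We claim that a module of strength $\beta$ has an inverse of norm at most $C/\beta$. To see this, set its input to zero and give its equations right-hand sides of modulus at most 1. Each link multiplies by a number in $[0,1]$ and adds at most $1/\beta$. If the first two equations in (2) have right-hand sides $r'$ and $r''$, then

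$$\beta(1\pm\mathrm iu_{je})g=\beta f+r'\mp\mathrm i\rho_{je}r'',\qquad g'=\rho_{je}g+r''/\nu .$$

Since $\nu\ge\beta$ and $|1\pm\mathrm iu_{je}|\ge1$, every unknown is $O(1/\beta)$, as claimed.

The entries of $O$ and $P$ attached to this module are $O(\beta)$, so $\|OZ^{-1}\|+\|Z^{-1}P\|\le C$. Every strength satisfies $\beta^2\ge\min_{e\in E}N_e$. Part 2 now follows from

$$A_j^{-1}=\begin{pmatrix}0&0\\0&Z^{-1}\end{pmatrix}+\begin{pmatrix}I\\-Z^{-1}P\end{pmatrix}(\eta I+\mathrm i\mathcal D)^{-1}\begin{pmatrix}I&-OZ^{-1}\end{pmatrix}.$$

In part 3, the bound on $J_0$ follows from (10). Since $\rho_{0e}\ge c_0^2$,

$$c_0^4N_e(\rho_{je}-\rho_{0e})^2\le N_e(\rho_{je}^2-\rho_{0e}^2)^2\le2N_e(\rho_{je}^2-t_e)^2+2K^2\eta^2 .$$

With (10), this gives $\tau_{jd}^4m_{je}\le CJ_j$. If every edge $f$ on the tree path to $d$ has $\rho_{jf}\ge c_0^2/2$, then $\tau_{jd}\ge c$, and so $m_{je}\le CJ_j$.

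Otherwise, let $f$ be the first edge on that path with $\rho_{jf}<c_0^2/2$. The previous case applies to $f$, so $m_{jf}\le CJ_j$. Also $|\rho_{jf}-\rho_{0f}|\ge c_0^2/2$, so

$$m_{jf}\ge cb_f\ge cb_d\ge cb_e\ge cm_{je}.$$

Thus $m_{je}\le CJ_j$ in all cases. Summing over $e$ and using $n\le\eta^2\le J_j$ gives $I_j\le CJ_j$. ∎
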